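\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\spn}{\mathsf{sp}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\mumin}{\mu_{\mathsf{min}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\tL}{\tau^{\mathsf{L}}}
\newcommand{\tR}{\tau^{\mathsf{R}}}
\newcommand{\pL}{\widehat{p}^{\,\mathsf{L}}}
\newcommand{\pR}{\widehat{p}^{\,\mathsf{R}}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\Vs}{V^{\star}}
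\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Sample Complexity\\ of Q-learning for Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov decision processes (RMDPs) describe an agent that is trained in one environment and deployed in a nearby one. For a $\gamma$-discounted RMDP with total variation uncertainty of radius $\sigma$, Jiao and Li recently gave a Q-learning algorithm that estimates every entry of the optimal robust Q-function to accuracy $\eps$ from one trajectory of length
\[
\frac{1}{\mumin\eps^2(1-\gamma)^3\max\{1-\gamma,\sigma\}}+\frac{\tmix}{\mumin(1-\gamma)},
\]
up to logarithmic factors. Here $\mumin$ is the smallest stationary probability of a state-action pair and $\tmix$ is the mixing time. We give a short proof of their theorem, for the same algorithm and with the same logarithmic factors. The proof adds a small, fixed quadratic term to the entrywise error. The robust Bellman operator contracts the resulting potential with a negative variance term to spare, and this term cancels the sampling noise of the same stage. What remains is a scalar linear recursion.
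\end{abstract}

\section{Introduction}\label{sec:intro}

A policy found by reinforcement learning (RL) is often used under dynamics that differ from those seen in training. Robust Markov decision processes (RMDPs) account for this by evaluating a policy against the worst transition kernel near a nominal one \citep{iyengar2005,nilim2005}. Model-free learning is then delicate, because a nominal transition is a biased sample of the robust Bellman update.

For total variation (TV) uncertainty, \citet{jiao2026} correct the bias by resampling: an observed next state of high value is replaced by a state of lowest value. Their algorithm runs on a single trajectory, uses memory proportional to the size of the Q-table, and has a sample complexity bound no worse, up to logarithms, than that of ordinary Q-learning. The analysis takes fourteen lemmas. This paper gives a simpler proof of the same theorem.

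\subsection{Challenges}\label{subsec:challenges}

Write $m=\max\{1-\gamma,\sigma\}$. Each stage of the algorithm is a noisy step of robust value iteration, and the noise is governed by the variance of the next-state value. That variance can have order $1/m^2$ at a single state-action pair. Using this worst-case bound in the usual contraction argument costs an extra factor $1/m$ in samples, so a proof has to exploit the fact that the variance is only $O(1/m)$ on average over time.

Jiao and Li do so by unrolling the error over all stages and summing variances along products of transition matrices. These matrices change with the greedy policy and the worst-case kernel, and they differ between the upper and the lower bound. Correcting the mismatches leads to a nonlinear recursion that involves the errors of many earlier stages.

A second difficulty is that the resampling rule is estimated from data. The original analysis compares it with an ideal rule, in mean and in variance, for each possible position of the ideal threshold. We therefore ask:
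\begin{quote}
Can the theorem be proved one stage at a time, without following policies, worst-case kernels or ideal thresholds?
\end{quote}

\subsection{Contributions}\label{subsec:contributions}

We show that it can. Table~\ref{tab:compare} compares the two proofs.
\begin{itemize}
\item With $\Qs$ and $\Vs$ the optimal robust Q-function and value function, we measure the error by
\[
\Phi(Q)=\max_{s,a}\Big\{|Q(s,a)-\Qs(s,a)|+\lambda\big(\Qs(s,a)-\min \Vs\big)^2\Big\}
\]
for a small $\lambda>0$. One deterministic inequality for $\Phi$ (Lemma~\ref{lem:potential}) handles both signs of the error and replaces the whole analysis of accumulated variance.
\item We show that, apart from the bisection tolerance, the resampling bias is controlled by one number, the probability of replacing the observed state (Lemma~\ref{lem:resample}). The algorithm makes the empirical version of this number exactly $\sigma$, so the bias bound follows by averaging two concentration inequalities.
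\item The argument also proves the synchronous corollary, whose proof is omitted in \citet{jiao2026}.
\end{itemize}
Beyond the robust Bellman equation, we use only Bernstein's inequality and a standard bound on the visit counts of a Markov chain. Both are stated in Appendix~\ref{app:prelim}, and the original proof uses both as well.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.9cm}p{6.6cm}p{5.4cm}}
\toprule
Task & \citet{jiao2026} & This paper\\
\midrule
Resampling error & explicit worst-case kernel; case analysis for mean and variance (their Lemmas 1, 2) & a coupling and a pointwise inequality (Lemma~\ref{lem:resample})\\
Range of values & every stage, by a probabilistic induction (their Lemma 3) & $\Vs$ only (Lemma~\ref{lem:span})\\
Error propagation & two expansions in matrix products; three variance sums (their Lemmas 6--9) & one Bellman step (Lemma~\ref{lem:potential})\\
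Final recursion & nonlinear, with memory (their Lemma 10) & a geometric series\\
\bottomrule
\end{tabular}
\caption{The main parts of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\subsection{Related Works}\label{subsec:related}

The algorithm and the theorem are due to \citet{jiao2026}, whose proof is the only earlier one we know of. Among previous model-free results, \citet{wang2024} treated Kullback--Leibler uncertainty with a simulator, and \citet{yang2023} obtained a slower rate from Markovian data. For ordinary Q-learning, the sharp dependence on the horizon was found by \citet{li2024}.

On the model-based side, \citet{shi2023} determined the minimax sample complexity under TV uncertainty. We take two observations from that work, as Jiao and Li also do: $\Vs$ has range $O(1/m)$, and its variance changes little within the uncertainty set. The clipping in our Lemma~\ref{lem:resample} is the easy half of the duality for TV balls, which goes back to \citet{iyengar2005}.

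Another line of work concerns the control of variance over time. The standard tool is the total variance argument of \citet{azar2013}; see \citet{zurek2026} for a recent streamlined analysis of the non-robust plug-in method. The closest precedent for our potential is the quasi-optimism argument of \citet{lee2025}. In episodic, non-robust RL, they absorb a variance term by putting a quadratic function of the optimal value into an induction hypothesis. Lemma~\ref{lem:potential} is a two-sided, discounted and robust version of that idea. Reading a stage with a frozen target as inexact value iteration is also standard \citep{lee2020,wille2026}.

\paragraph{Notation and paper organization.}
For a distribution $P$ and a function $f$ on a finite set, $Pf$ and $\Var_P(f)$ are the mean and the variance of $f$. We write $\spn(f)=\max f-\min f$ and $\TV(P,P')=\frac12\|P-P'\|_1$, so that
\begin{equation}\label{eq:tv}
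|Pf-P'f|\le \TV(P,P')\,\spn(f).
\end{equation}
Operations on functions and inequalities between them are entrywise, and $\log$ is the natural logarithm. Sections~\ref{sec:formulation} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:main} states the theorem, Section~\ref{sec:analysis} proves it, and Section~\ref{sec:discussion} concludes. The short proofs of the four key lemmas are in Appendix~\ref{app:key}.

\section{Problem formulation}\label{sec:formulation}

\paragraph{Robust MDPs.}
Let $\cS$ and $\cA$ be finite state and action spaces of sizes $S$ and $A$. Fix a known reward $r:\cS\times\cA\to[0,1]$, a discount factor $\gamma$, and an unknown nominal kernel with rows $P^0_{s,a}$. At the pair $(s,a)$, an adversary may choose any next-state distribution in
\[
\cU_{s,a}=\{P:\ \TV(P,P^0_{s,a})\le\sigma\},
\]
independently of its choices at other pairs.

\paragraph{Robust Bellman operator.}
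Define
\[
\cT(Q)(s,a)=r(s,a)+\gamma\min_{P\in\cU_{s,a}}PV,\qquad\text{where } V(s)=\max_aQ(s,a).
\]
The optimal robust Q-function $\Qs$ is the unique solution of $\Qs=\cT(\Qs)$ \citep{iyengar2005,nilim2005}. Its entries lie in $[0,1/(1-\gamma)]$. We put $\Vs(s)=\max_a\Qs(s,a)$.

\paragraph{Sampling mechanisms.}
In the asynchronous setting, the learner sees one trajectory with $a_t\sim\pi_{\mathsf b}(\cdot\mid s_t)$ and $s_{t+1}\sim P^0_{s_t,a_t}$, for a fixed behavior policy $\pi_{\mathsf b}$ and an arbitrary initial state.

\begin{assumption}\label{ass:ergodic}
The chain $(s_t,a_t)_{t\ge0}$ is uniformly ergodic.
\end{assumption}

Let $\mu$ be its stationary distribution and $\mumin=\min_{s,a}\mu(s,a)$, which is taken to be positive. The mixing time $\tmix$ is the first $t$ at which the law of $(s_t,a_t)$ is within TV distance $1/4$ of $\mu$ from every initial pair. In the synchronous setting, each iteration instead supplies an independent draw from $P^0_{s,a}$ for every pair.

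\paragraph{Goal.}
The task is to output, with probability at least $1-\delta$, a table $Q$ with $\|Q-\Qs\|_\infty\le\eps$.

\section{Algorithm}\label{sec:alg}

This section restates Algorithm~3 of \citet{jiao2026}, together with its two subroutines.

\subsection{Resampling}\label{subsec:resample}

A \emph{rule} is a triple $(\tL,\tR,p)$ with $\tL\le\tR$ and $p\in[0,1]$. Given a function $V$ on $\cS$ and a state $x$, the rule \emph{redirects} $x$ with probability
\[
0\ \text{ if } V(x)\le\tL,\qquad p\ \text{ if } \tL<V(x)\le\tR,\qquad 1\ \text{ if } V(x)>\tR.
\]
The \emph{surrogate} $x'$ is a fixed minimizer of $V$ if $x$ is redirected, and is $x$ otherwise.

\subsection{The algorithm of Jiao and Li}\label{subsec:alg}

The inputs are a budget $T\ge2$, a number of stages $K$, stepsizes $\eta_k\in(0,1)$ and a tolerance $\eps_\tau>0$. Set $T_0=0$ and, for $1\le k\le K$,
\[
\beta=\frac{1-\gamma}{4\log T},\qquad T_k=\lfloor(1-\beta)^{K-k}T\rfloor,\qquad \ell_k=T_k-T_{k-1},\qquad
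N_k=\Bigg\lfloor\frac{\mumin\ell_k}{2\log_2\frac{2}{(1-\gamma)\eps_\tau}}\Bigg\rfloor.
\]
Start from $Q_0=0$ and $V_{-1}=V_0=0$, with the rule $(0,0,0)$ at every pair. Stage $k$ covers the times $T_{k-1}\le t<T_k$. During the stage, the next two procedures run side by side on the same observations.

\paragraph{Q-function update.}
At time $t$, apply the rule of $(s_t,a_t)$ to $s_{t+1}$, using the function $V_{k-2}$. With the surrogate $s'_{t+1}$, set
\[
Q_{t+1}(s_t,a_t)=(1-\eta_k)Q_t(s_t,a_t)+\eta_k\big(r(s_t,a_t)+\gamma V_{k-2}(s'_{t+1})\big),
\]
and leave the other entries as they are.

\paragraph{Bisection for the next rule.}
Each pair starts the stage with a new bracket $(\tL,\tR)=(-0.1,\frac1{1-\gamma})$ and tail estimates $(\pL,\pR)=(1,0)$. While $\tR-\tL>\eps_\tau$, it repeats the following step. Let $\tau=(\tL+\tR)/2$, take as a batch the next $N_k$ successors $x$ observed from this pair, and let $\widehat p$ be the fraction of them with $V_{k-1}(x)>\tau$. If $\widehat p\ge\sigma$, set $(\tL,\pL)=(\tau,\widehat p)$. If $\widehat p\le\sigma$, set $(\tR,\pR)=(\tau,\widehat p)$.

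\paragraph{End of the stage.}
Set $V_k(s)=\max_aQ_{T_k}(s,a)$. Each pair discards any incomplete batch and adopts the rule $(\tL,\tR,p)$, where $p=(\sigma-\pR)/(\pL-\pR)$, or $p=0$ if $\pL=\pR$. The output after stage $K$ is $Q_T$.

\medskip
Two properties hold on every run. First, all iterates take values in $[0,1/(1-\gamma)]$. Second, the bisection maintains $\pR\le\sigma\le\pL$, so every rule it produces has $p\in[0,1]$ and
\begin{equation}\label{eq:calibration}
p\,\pL+(1-p)\,\pR=\sigma.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Sample complexity in the asynchronous setting}

The following is Theorem~1 of \citet{jiao2026}, with explicit values for its universal constants. We have not tried to optimize them.

\begin{thm}\label{thm:main}
Fix $C_1\ge16$ and $C_2\ge10^7C_1$. Let $\sigma,\eps,\delta\in(0,1)$ and $\gamma\in[1/2,1)$, and let Assumption~\ref{ass:ergodic} hold. Run the algorithm of Section~\ref{subsec:alg} with
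\begin{equation}\label{eq:params}
\eta_k=\frac{8\log T}{\mumin\beta T_k+8\log T},\qquad
K=\frac{2\log\frac{C_1}{(1-\gamma)\eps}}{\log\frac1\gamma},\qquad
0<\eps_\tau\le\frac{(1-\gamma)\eps}{10},
\end{equation}
where $K$ may be rounded either up or down. If
\begin{equation}\label{eq:T}
\begin{aligned}
T\ge{}&\frac{C_2}{\mumin}\max\left\{\frac{1}{\eps^2(1-\gamma)^3\max\{1-\gamma,\sigma\}},\ \frac{\tmix}{1-\gamma}\right\}\\
&\qquad\times\log^2T\,\log\frac{SAT}{\delta}\,\log\frac{C_1}{(1-\gamma)\eps}\,\log^2\frac1{(1-\gamma)\eps_\tau},
\end{aligned}
\end{equation}
then $\|Q_T-\Qs\|_\infty\le\eps$ with probability at least $1-\delta$.
\end{thm}

\subsection{Extension: the synchronous setting}

The synchronous version \citep[Algorithm~4]{jiao2026} performs the update and the bisection at every pair in each iteration. Its batch size is $N_k=\lfloor\ell_k/\log_2\frac{2}{(1-\gamma)\eps_\tau}\rfloor$, and it uses $SAT$ samples in total.

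\begin{cor}\label{cor:sync}
The conclusion of Theorem~\ref{thm:main} holds for the synchronous algorithm, with $\mumin$ replaced by $1$ and $\tmix$ by $0$ in \eqref{eq:params} and \eqref{eq:T}.
\end{cor}

\section{Analysis}\label{sec:analysis}

\subsection{Notations}

We abbreviate
\[
h=1-\gamma,\qquad m=\max\{h,\sigma\},\qquad v=\min_s\Vs(s),\qquad W=\Vs-v,
\]
and
\[
\Lambda=\log\frac{C_1}{h\eps}\ge3,\qquad \theta=\log\frac{8SAT}{\delta},\qquad \alpha=\frac{h\eps}{100\Lambda},\qquad \lambda=2\alpha m.
\]
The number $\alpha$ is the scale of the error we allow in one stage. Note that $\alpha\le h/300$ and $\lambda\le h/2$. The potential is
\[
\Phi(Q)=\max_{s,a}\Big\{|Q(s,a)-\Qs(s,a)|+\lambda\big(\Qs(s,a)-v\big)^2\Big\}\ \ge\ \|Q-\Qs\|_\infty,
\]
and we write $\Phi_k=\Phi(Q_{T_k})$.

\subsection{Key lemmas}

All four lemmas are deterministic, and their proofs are in Appendix~\ref{app:key}. The first says that a rule with a narrow bracket is accurate if it redirects about the right amount of mass.

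\begin{lem}\label{lem:resample}
Apply a rule $(\tL,\tR,p)$ to $x\sim P^0_{s,a}$, using any function $V$. Let $\rho$ be the probability that $x$ is redirected, and let $\Pbar$ be the law of the surrogate. Then $\TV(\Pbar,P^0_{s,a})\le\rho$ and
\[
\Big|\Pbar V-\min_{P\in\cU_{s,a}}PV\Big|\le|\rho-\sigma|\,\spn(V)+(\tR-\tL).
\]
\end{lem}

The second contains the range bound of \citet{shi2023}.

\begin{lem}\label{lem:span}
For every $(s,a)$ and every $P\in\cU_{s,a}$, we have $|\Qs(s,a)-v|\le1+\gamma PW$. Moreover, $0\le W\le1/m$.
\end{lem}

The third is the main step. It is a contraction inequality for $\Phi$ with an additional negative variance term.

\begin{lem}\label{lem:potential}
For every $Q$ and every $(s,a)$, there is $P\in\cU_{s,a}$ such that
\[
|\cT(Q)(s,a)-\Qs(s,a)|+\lambda\big(\Qs(s,a)-v\big)^2\le\gamma\Phi(Q)+\frac{3\lambda}{m}-\gamma\lambda\Var_P(\Vs).
\]
\end{lem}

The last lemma collects what we need from the stage lengths, stepsizes and batch sizes.

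\begin{lem}\label{lem:schedule}
Under \eqref{eq:params} and \eqref{eq:T}, every stage has $\ell_k\ge1$ and $N_k\ge1$, and
\[
\text{\rm(a)}\ \ \theta\max\Big\{\eta_k,\frac1{N_k}\Big\}\le\alpha^2m,\qquad
\text{\rm(b)}\ \ \mumin\ell_k\ge443\,\tmix\theta,\qquad
\text{\rm(c)}\ \ (1-\eta_k)^{\mumin\ell_k/2}\le\alpha h.
\]
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}

Step~1 contains all the concentration arguments. Steps~2 and~3 bound the error made in one stage, and Step~4 turns that bound into a recursion for $\Phi_k$.

\paragraph{Step 1: a high-probability event.}
We use the usual device of drawing the samples in advance \citep[see, e.g.,][Section~4.6]{lattimore2020}. For each stage $k$ and pair $(s,a)$, independently draw an infinite i.i.d.\ sequence $x_1,x_2,\ldots$ from $P^0_{s,a}$, and attach to each term an independent uniform variable for the redirection. The $i$th visit to $(s,a)$ in stage $k$ uses the $i$th term. Every transition reads a fresh term, so the law of the run is unchanged.

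Fix $k$ and $(s,a)$, and condition on the stages before $k$. This fixes $V_{k-2}$, $V_{k-1}$ and the rule in use, and the surrogates $x_1',x_2',\ldots$ are i.i.d.\ with some law $\Pbar$. Consider the following three statements.
\begin{enumerate}
\item[(E1)] The pair $(s,a)$ is visited at least $\mumin\ell_k/2$ times in stage $k$.
\item[(E2)] Let $G(\tau)=P^0_{s,a}\{x:V_{k-1}(x)>\tau\}$. Every batch completed in stage $k$, with midpoint $\tau$ and estimate $\widehat p$, satisfies
\[
|\widehat p-G(\tau)|\le\alpha\big(G(\tau)+m\big).
\]
\item[(E3)] For every $1\le n\le\ell_k$, the sum $Z_n=\sum_{i=1}^n\eta_k(1-\eta_k)^{n-i}\big(V_{k-2}(x_i')-\Pbar V_{k-2}\big)$ satisfies
\[
|Z_n|\le\alpha\sqrt{2m\Var_{\Pbar}(V_{k-2})}+\alpha.
\]
\end{enumerate}

By Lemma~\ref{lem:schedule}(b) and Lemma~\ref{lem:visits}, the probability that (E1) fails for some pair in stage $k$ is at most $4SAe^{-\theta}$.

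For (E2), run the bisection along the infinite sequence. The actual run performs an initial segment of these steps, at most $\ell_k$ of them. Each midpoint is determined by the earlier batches. Conditionally on those batches, Bernstein's inequality (Lemma~\ref{lem:bernstein}) and Lemma~\ref{lem:schedule}(a) give
\[
|\widehat p-G(\tau)|\le\sqrt{\frac{2G(\tau)\theta}{N_k}}+\frac{\theta}{N_k}\le\alpha\sqrt{2mG(\tau)}+\alpha^2m\le\alpha\big(G(\tau)+m\big),
\]
except with probability $2e^{-\theta}$. The last step uses $\sqrt{2mG}\le G+m/2$.

For (E3), fix $n$. The weights are at most $\eta_k$ and sum to at most $1$, so their squares sum to at most $\eta_k$. Bernstein's inequality gives $|Z_n|\le(2\theta\eta_k\Var_{\Pbar}(V_{k-2}))^{1/2}+\theta\eta_k/h$, except with probability $2e^{-\theta}$. The stated bound follows from $\theta\eta_k\le\alpha^2m\le\alpha h$.

Since $K\le\sum_k\ell_k=T$, a union bound shows that (E1)--(E3) hold for all stages and pairs with probability at least $1-8SATe^{-\theta}=1-\delta$. We work on this event from now on.

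\paragraph{Step 2: controlling the resampling bias.}
Fix $k\ge2$ and $(s,a)$, and write $V=V_{k-2}$. Then $\|V-\Vs\|_\infty\le\Phi_{k-2}$, so Lemma~\ref{lem:span} gives $\spn(V)\le1/m+2\Phi_{k-2}$.

The rule $(\tL,\tR,p)$ used in stage $k$ was fitted to $V$ in stage $k-1$. By (E1), that stage had enough visits for $\lfloor\log_2\frac2{h\eps_\tau}\rfloor\ge\log_2\frac1{h\eps_\tau}$ batches. The bracket starts with width at most $2/h$, and each batch at least halves it until the width is at most $\eps_\tau$. Hence $\tR-\tL\le2\eps_\tau$.

With $G(\tau)=P^0_{s,a}\{x:V(x)>\tau\}$, the probability of a redirection is
\[
\rho=p\,G(\tL)+(1-p)\,G(\tR).
\]
The inequality in (E2), for stage $k-1$, holds at both endpoints. Indeed, each endpoint is either a former midpoint or an initial endpoint, and at an initial endpoint the estimate is exact. Average the two inequalities with weights $p$ and $1-p$. By \eqref{eq:calibration}, this gives $|\sigma-\rho|\le\alpha(\rho+m)$. Since $\sigma\le m$ and $\alpha\le1/3$, it follows that
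\begin{equation}\label{eq:rho}
\rho\le2m\qquad\text{and}\qquad|\rho-\sigma|\le3\alpha m.
\end{equation}
Put $y=r(s,a)+\gamma\Pbar V$. Lemma~\ref{lem:resample} now yields
\begin{equation}\label{eq:bias}
\big|y-\cT(Q_{T_{k-2}})(s,a)\big|\le3\alpha m\,\spn(V)+2\eps_\tau\le3\alpha+6\alpha\Phi_{k-2}+2\eps_\tau.
\end{equation}

\paragraph{Step 3: controlling the sampling noise in a single stage.}
Let $n$ be the number of visits to $(s,a)$ in stage $k$. The $n$ updates give
\[
Q_{T_k}(s,a)-y=(1-\eta_k)^n\big(Q_{T_{k-1}}(s,a)-y\big)+\gamma Z_n.
\]
Both $Q_{T_{k-1}}(s,a)$ and $y$ lie in $[0,1/h]$, so the first term is at most $\alpha$ in absolute value, by (E1) and Lemma~\ref{lem:schedule}(c). As (E3) holds for all $n$ at once,
\begin{equation}\label{eq:noise}
|Q_{T_k}(s,a)-y|\le2\alpha+\alpha\sqrt{2m\Var_{\Pbar}(V)}.
\end{equation}
The triangle inequality for standard deviations and the bound $\sqrt{2z}\le z+1$ let us replace $V$ by $\Vs$:
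\[
\sqrt{2m\Var_{\Pbar}(V)}\le\sqrt{2m\Var_{\Pbar}(\Vs)}+2\Phi_{k-2}\le m\Var_{\Pbar}(\Vs)+1+2\Phi_{k-2}.
\]
We can also replace $\Pbar$ by any $P\in\cU_{s,a}$. We have $\TV(\Pbar,P)\le\rho+\sigma\le3m$ by \eqref{eq:rho}, and $0\le(\Vs-P\Vs)^2\le1/m^2$ by Lemma~\ref{lem:span}. Thus \eqref{eq:tv} gives
\[
\Var_{\Pbar}(\Vs)\le\Pbar\big[(\Vs-P\Vs)^2\big]\le\Var_P(\Vs)+\frac3m.
\]
Substitute these two bounds into \eqref{eq:noise} and add \eqref{eq:bias}. For \emph{every} $P\in\cU_{s,a}$, we obtain
\begin{equation}\label{eq:stage}
\big|Q_{T_k}(s,a)-\cT(Q_{T_{k-2}})(s,a)\big|\le\alpha m\Var_P(\Vs)+8\alpha\Phi_{k-2}+9\alpha+2\eps_\tau.
\end{equation}

\paragraph{Step 4: cancelling the variance and solving the recursion.}
Apply Lemma~\ref{lem:potential} to $Q_{T_{k-2}}$, and add \eqref{eq:stage} for the distribution $P$ that the lemma provides. Since $\gamma\lambda\ge\alpha m$, the two variance terms have a nonpositive sum. Using $3\lambda/m=6\alpha$ and maximizing over $(s,a)$, we get
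\begin{equation}\label{eq:recursion}
\Phi_k\le(\gamma+8\alpha)\,\Phi_{k-2}+15\alpha+2\eps_\tau,\qquad2\le k\le K.
\end{equation}
Let $j=\lfloor K/2\rfloor$. The choice of $K$ gives $\Lambda/\log(1/\gamma)-1\le j\le2\Lambda/h$. As $\gamma\ge1/2$,
\[
(\gamma+8\alpha)^j\le\gamma^je^{16\alpha j}\le2e^{-\Lambda}e^{0.32}\le\frac{4h\eps}{C_1}.
\]
Also $\Phi_0,\Phi_1\le1/h+\lambda/h^2\le2/h$ and $1-(\gamma+8\alpha)\ge h/2$. Iterating \eqref{eq:recursion} $j$ times therefore gives
\[
\|Q_T-\Qs\|_\infty\le\Phi_K\le\frac{8\eps}{C_1}+\frac{30\alpha}{h}+\frac{4\eps_\tau}{h}\le\frac\eps2+\frac\eps{10}+\frac{2\eps}5=\eps.
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:sync}]
Lemma~\ref{lem:schedule} is a numerical statement and remains valid with $\mumin=1$ and $\tmix=0$. The larger synchronous batch size only helps in part (a). Every pair receives exactly $\ell_k$ samples in stage $k$, so (E1) always holds, and there are again enough samples for $\lfloor\log_2\frac2{h\eps_\tau}\rfloor$ batches. The rest of Steps 1--4 is unchanged.
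\end{proof}

\section{Discussions}\label{sec:discussion}

The guarantee of \citet{jiao2026} reduces to the linear recursion \eqref{eq:recursion} once the error is measured by $\Phi$. The quadratic term does the work of the law of total variance within a single Bellman step. It passes through the maximum over actions because $z\mapsto z\pm\lambda(z-v)^2$ is monotone, which is why no policy appears in the proof.

The proof of Lemma~\ref{lem:potential} needs only a compact uncertainty set at each pair and a bound on the range of $\Vs$. It may therefore be useful for other divergences, although our range bound and our proof of \eqref{eq:stage} are specific to TV. We have not addressed the factor $1/(1-\gamma)$ that separates the theorem from the minimax rate of \citet{shi2023}.

\appendix

\section{Preliminary lemmas}\label{app:prelim}

We use two published concentration results. The first is Bernstein's inequality \citep[Theorem~2.10]{boucheron2013}.

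\begin{lem}\label{lem:bernstein}
Let $X_1,\ldots,X_n$ be independent and centered, with $|X_i|\le b$ and $\sum_i\mathbb{E}X_i^2\le\nu$. For every $\theta>0$, we have $|\sum_iX_i|\le\sqrt{2\nu\theta}+b\theta$ with probability at least $1-2e^{-\theta}$.
\end{lem}

The second is the lower tail in Lemma~8 of \citet{li2022}, with the failure probability written as $4SAe^{-\theta}$.

\begin{lem}\label{lem:visits}
Let Assumption~\ref{ass:ergodic} hold, and let $\theta>0$ and $\ell\ge443\,\tmix\theta/\mumin$. From any initial pair, with probability at least $1-4SAe^{-\theta}$, every $(s,a)$ occurs at least $\mu(s,a)\ell/2$ times among the first $\ell$ pairs of the chain.
\end{lem}

\section{Proof of key lemmas}\label{app:key}

\subsection{Proof of Lemma~\ref{lem:resample}}

The surrogate $x'$ differs from $x$ with probability at most $\rho$, which gives $\TV(\Pbar,P^0_{s,a})\le\rho$. The segment from $\Pbar$ to $P^0_{s,a}$ therefore contains a point of $\cU_{s,a}$ within TV distance $|\rho-\sigma|$ of $\Pbar$. By \eqref{eq:tv},
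\[
\min_{P\in\cU_{s,a}}PV\le\Pbar V+|\rho-\sigma|\,\spn(V).
\]

For the other direction, shift $V$ and both thresholds by a constant so that $\min V=0$. Let $w=\tR-\tL$, let $\tau$ be the point of $[0,\spn(V)]$ nearest to $\tR$, and let $I$ be the indicator that $x$ is redirected. We claim that
\[
V(x')+\tau I\le\min\{V(x),\tau\}+w.
\]
If $I=0$, then $V(x)\le\tR$, hence $V(x)\le\tau$, and the left side equals $\min\{V(x),\tau\}$. If $I=1$, the left side equals $\tau$, and $V(x)>\tL$ gives $\tau\le\max\{\tR,0\}\le V(x)+w$. This proves the claim.

Take expectations, and apply \eqref{eq:tv} to $\min\{V,\tau\}$, whose values lie in $[0,\tau]$. For every $P\in\cU_{s,a}$,
\[
\Pbar V+\tau\rho\le P^0_{s,a}\min\{V,\tau\}+w\le P\min\{V,\tau\}+\tau\sigma+w\le PV+\tau\sigma+w.
\]
Since $0\le\tau\le\spn(V)$, we conclude that $\Pbar V\le PV+|\rho-\sigma|\,\spn(V)+w$.\qed

\subsection{Proof of Lemma~\ref{lem:span}}

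For $P\in\cU_{s,a}$, the Bellman equation gives $\gamma v\le\Qs(s,a)\le1+\gamma v+\gamma PW$. Subtracting $v$ and using $0\le hv\le1$ proves the first claim. Apply that claim at a pair maximizing $\Qs$, taking for $P$ the mixture of $P^0_{s,a}$, with weight $1-\sigma$, and a point mass at a zero of $W$, with weight $\sigma$. The result is $\max W\le1+\gamma(1-\sigma)\max W$. The second claim follows because $1-\gamma(1-\sigma)\ge m$.\qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Write $\Phi=\Phi(Q)$ and $V(s)=\max_aQ(s,a)$. By the definition of $\Phi$,
\[
\Qs+\lambda(\Qs-v)^2-\Phi\ \le\ Q\ \le\ \Qs-\lambda(\Qs-v)^2+\Phi.
\]
Both maps $z\mapsto z\pm\lambda(z-v)^2$ are nondecreasing on $[0,1/h]$, since $\lambda\le h/2$ and $v\in[0,1/h]$. They therefore commute with the maximum over actions, and we obtain $|V-\Vs|\le\Phi-\lambda W^2$.

Choose $P\in\cU_{s,a}$ to maximize $P|V-\Vs|$. Two minima over the same set differ by at most the largest difference of the objectives. Since $\Qs=\cT(\Qs)$, this gives
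\[
|\cT(Q)(s,a)-\Qs(s,a)|\le\gamma P|V-\Vs|\le\gamma\Phi-\gamma\lambda P(W^2)=\gamma\Phi-\gamma\lambda\Var_P(\Vs)-\gamma\lambda(PW)^2.
\]
On the other hand, Lemma~\ref{lem:span} gives
\[
\lambda\big(\Qs(s,a)-v\big)^2\le\lambda(1+\gamma PW)^2\le\frac{3\lambda}m+\gamma\lambda(PW)^2.
\]
Adding the last two displays proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}

Put $L=\log\frac1{h\eps_\tau}\ge3$ and $M=\mumin\beta T$. For $T\ge2$, the product of the logarithms in \eqref{eq:T} is at least $1$. Hence $T\ge C_2/(\eps^2h^3)$, which gives $\log T\ge\Lambda$ and $\theta\le2\log(SAT/\delta)$. We also have $\Lambda\le\log C_1+L\le C_1L$. Substituting these bounds into \eqref{eq:T} and using $C_2\ge10^7C_1$ yields
\begin{equation}\label{eq:M}
T\ge\frac{C_2\Lambda^3}{\eps^2h^3}\ge(\alpha h)^{-3/2},\qquad
M\ge\max\Big\{\frac{125}{\alpha^2m},\ 10^6\,\tmix\Big\}\,\theta L\log T.
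\end{equation}
In particular, $\beta T\ge M\ge125L\log T$.

Since $K-1\le2\Lambda/h\le1/(2\beta)$, Bernoulli's inequality gives $(1-\beta)^{K-k}\ge1/2$ for $1\le k\le K$. Thus
\[
T_k\ge\frac T2-1\ge\frac T3,\qquad\ell_k\ge\frac{\beta T}2-1\ge\frac{\beta T}3\ge1.
\]
Together with $\log_2\frac2{h\eps_\tau}\le2L$, this implies
\[
\mumin\ell_k\ge\frac M3,\qquad
N_k\ge\Big\lfloor\frac M{12L}\Big\rfloor\ge\frac M{24L}\ge1,\qquad
\frac{4\log T}M\le\eta_k\le\frac{24\log T}M.
\]
Parts (a) and (b) now follow from the bound on $M$ in \eqref{eq:M}. For (c), we have $(1-\eta_k)^{\mumin\ell_k/2}\le e^{-\eta_kM/6}\le T^{-2/3}\le\alpha h$.\qed

\end{document}
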